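# A necessary and sufficient condition for consistency of eigenvalue sums in principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to constant factors, the bias and the mean absolute error of the sum of the $k$ largest eigenvalues of a sample covariance matrix. The formula is explicit and holds for every sample size, dimension, $k$ and population spectrum. It gives a necessary and sufficient condition for consistency, which applies to Latała populations, to log-concave populations, and to nondegenerate linear models with only four moments.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent copies of a centered random vector $x\in\mathbb R^d$ with covariance matrix $\Sigma$. Write $\lambda_1\ge\dots\ge\lambda_d>0$ for the eigenvalues of $\Sigma$, and $\ell_1\ge\dots\ge\ell_d$ for those of
$$S=\frac1n\sum_{l=1}^n x_lx_l^\top .$$
A principal component analysis (PCA) with $k$ components reports $\ell_1+\dots+\ell_k$ as the variance it explains. The error of this estimate is
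$$\Delta=\sum_{i=1}^k\ell_i-\sum_{i=1}^k\lambda_i .$$

When $d$ grows with $n$, this error need not vanish. For a standard normal population with $d/n\to c>0$, for instance, $\ell_1$ tends to $(1+\sqrt c)^2$. Akama and Uwano [1] studied *Latała populations*, that is, invertible linear images of vectors whose components are independent with densities proportional to $\exp(-|t|^{r_i})$, $r_i\in[1,2]$. Their main theorem states that $\Delta\to0$ in probability for fixed $k$ if
$$\liminf d\lambda_1>0,\qquad \frac dn\to0,\qquad \frac{d^2\lambda_1^2}{n}\log\frac nd\to0. \tag{1}$$

Other work bears on $\Delta$ as follows.

- For a fixed normal population with distinct eigenvalues, Lawley's expansion [10] gives
$$E\Delta=\frac1n\sum_{i\le k<j}\frac{\lambda_i\lambda_j}{\lambda_i-\lambda_j}+O(n^{-2}).$$
Dinh, Le and Ho [8] find the displacement of a separated leading cluster of bounded size in growing dimension, under eighth-moment conditions.

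- One may combine $|\Delta|\le k\|S-\Sigma\|$ with operator norm bounds for sub-Gaussian [9] or log-concave [2, 17] populations. For bounded data, partial sums of eigenvalues are estimated in [4, 14].

- The closest general estimates we know are those of Reiß and Wahl [13] for sub-Gaussian populations. With $t_i=\sum_{j\ge i}\lambda_j$, the arguments for their Propositions 2.5 and 2.2 give
$$E\Delta\le C\sum_{i\le k}\Big(\sqrt{\frac{\lambda_it_i}{n}}+\frac{t_i}{n}\Big),\qquad E\Delta\le \frac{C(\operatorname{tr}\Sigma)^2}{n(\lambda_k-\lambda_{k+1})}. \tag{2}$$

We find the exact order of $\Delta$ with no restriction on $n,d,k$ or $\Sigma$. Choose orthonormal coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and put
$$y=\Sigma^{-1/2}x=(y^{(1)},\dots,y^{(d)})^\top,\qquad \zeta=\sum_{i\le k}\lambda_i\big((y^{(i)})^2-1\big).$$
We use two conditions, with constants $\kappa\ge1$ and $\nu>0$.

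**(Q)** $\operatorname{Var}(y^\top Ay)\le\kappa\operatorname{tr}A^2$ for every symmetric matrix $A$.

**(N)** $E|y^{(i)}y^{(j)}|\ge\nu$ whenever $i\le k<j$, and $E|\zeta|\ge\nu(E\zeta^2)^{1/2}$.

Condition (Q) is the second-order correlation condition of [5]. It involves only fourth moments and no independence. Condition (N) excludes degenerate populations and is needed only for lower bounds.

With $m=\min(k,n)$ and the convention $u/0=\infty$, define
$$\sigma=\sqrt{\frac{E\zeta^2}{n}},\qquad
\beta=\frac1n\sum_{i=k-m+1}^{k}\ \sum_{j=k+1}^{d}\lambda_j\left(1+\min\Big\{\frac{\lambda_j}{\lambda_i-\lambda_j},\sqrt{\frac n{j-i}}\Big\}\right).$$
Thus $\beta$ is a truncation of Lawley's sum, at a level that depends on the distance between the indices.

**Theorem 1.1.** *Let $n\ge1$ and $1\le k\le d$, and assume (Q).*

*(i) For an absolute constant $C$,*
$$0\le E\Delta\le C\kappa\beta,\qquad E|\Delta|\le\sigma+C\kappa\beta .$$

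*(ii) If (N) also holds, then for some $c>0$ depending only on $\kappa$ and $\nu$,*
$$E\Delta\ge c\beta,\qquad P\big(\Delta\ge c(\sigma+\beta)\big)\ge c .$$

*(iii) Let $d$, $k$ and the population vary with $n$, subject to (Q) and (N) with fixed $\kappa,\nu$. Then $\Delta\to0$ in probability if and only if $\sigma+\beta\to0$, and in that case $E|\Delta|\to0$.*

For the populations of [1], the criterion depends on the spectrum alone.

**Corollary 1.2.** *For every Latała population and all $n,d,k$, up to absolute constant factors,*
$$E\Delta\asymp\beta,\qquad E|\Delta|\asymp\Big(\frac1n\sum_{i\le k}\lambda_i^2\Big)^{1/2}+\beta .$$
*Moreover, $\Delta\to0$ in probability exactly when the last expression tends to zero.*

For fixed $k$ and $d\le n$, condition (1) can therefore be weakened to $d\lambda_1^2/n\to0$. The criterion also goes beyond (2). If $\lambda_j=2-j/d$ and $k=d/2$, each bound in (2) requires $d=o(n^{1/3})$, whereas consistency holds exactly when $d=o(n^{1/2})$. Section 5 verifies these statements. It also checks (Q) and (N) for log-concave populations and for nondegenerate linear models with four moments.

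For the upper bound, we reduce $\Delta$ to extreme eigenvalues of shifted submatrices of $S-\Sigma$ and estimate these by the barrier method of Batson, Spielman and Srivastava [3]. For the lower bound, we rotate the population principal subspace in a direction built from dyadic blocks of $S$.

Section 2 gives the barrier estimates. Sections 3 and 4 prove the upper and the lower bound. Section 5 derives the main theorem and its consequences.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Further, $\langle A,B\rangle=\operatorname{tr}A^\top B$, $u_+=\max(u,0)$ and $\lambda^+(A)=(\lambda_{\max}(A))_+$. The principal submatrix on an index set $J$ is $A_J$. Finally, $y_l=\Sigma^{-1/2}x_l$ and $\tilde S=n^{-1}\sum_l y_ly_l^\top$. Condition (Q) is assumed throughout Sections 2–4.

## 2 Barrier method with four moments

Srivastava and Vershynin [15] adapted the method of [3] to random samples, and it was refined in [7, 16]. We follow their rank-one update scheme. The version needed here starts from an arbitrary positive definite matrix and controls the expected overshoot under (Q) alone.

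Fix $\phi>0$. Call a symmetric matrix $A$ *admissible* if $A\succ0$ and $\operatorname{tr}A^{-1}\le\phi$. Such a matrix satisfies $A\succeq\phi^{-1}I$.

**Lemma 2.1.** *Let $A$ be admissible, $R=A^{-1}$ and $q=y^\top R^2y/\operatorname{tr}R^2$. Then $Eq=1$ and $\operatorname{Var}q\le\kappa$. There are measurable functions $\tau',\tau\ge0$ of $(A,y)$ such that:*

*(a) $A+yy^\top-\tau'I$ is admissible and $E(q-\tau')_+\le8\kappa\phi$;*

*(b) if $\phi\le1/8$, then $A-yy^\top+\tau I$ is admissible and $E(\tau-q)_+\le80\kappa\phi$.*

*Proof.* Put $p=y^\top Ry$ and $v=p+\phi q$. Since $\|M\|_F\le\operatorname{tr}M$ for $M\succeq0$, condition (Q) gives the claims on $q$, as well as
$$Ev\le2\phi,\qquad \operatorname{Var}v\le4\kappa\phi^2,\qquad E(qv)\le4\kappa\phi. \tag{3}$$

(a) Take $\tau'=q(1-2v)_+$. Then $q-\tau'\le2qv$, which gives the expectation bound. Admissibility is clear if $\tau'=0$.

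Otherwise $\tau'\phi\le\phi q\le v<1/2$. Hence $R'=(A-\tau'I)^{-1}$ exists, commutes with $R$, and satisfies $R\preceq R'\preceq R/(1-\phi q)$. By the Sherman–Morrison formula,
$$\operatorname{tr}(A+yy^\top-\tau'I)^{-1}-\operatorname{tr}R
=\tau'\operatorname{tr}RR'-\frac{y^\top R'^2y}{1+y^\top R'y}
\le\Big(\frac{\tau'}{1-\phi q}-\frac{q(1-\phi q)}{1+p}\Big)\operatorname{tr}R^2 .$$
This is at most zero, because $(1-\phi q)^2/(1+p)\ge(1-2\phi q)(1-p)\ge1-2v$.

(b) For $t>0$ put
$$R_t=(A+tI)^{-1},\qquad h(t)=\operatorname{tr}R-\operatorname{tr}R_t=t\operatorname{tr}RR_t,\qquad 
\Psi(t)=y^\top\Big(R_t+\frac{R_t^2}{h(t)}\Big)y .$$
If $y=0$, take $\tau=0$. Otherwise $\Psi$ decreases continuously and strictly from $\infty$ to $0$, and we define $\tau$ by $\Psi(\tau)=1$. Then $y^\top R_\tau y<1$, so $A-yy^\top+\tau I\succ0$. By the Sherman–Morrison formula, the trace of its inverse is $\operatorname{tr}R_\tau+h(\tau)=\operatorname{tr}R$.

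From $h(t)\ge t\operatorname{tr}R^2/(1+t\phi)$ we get $\Psi(t)\le v+q/t$. Thus $\tau\le q/(1-v)\le q+2qv$ when $v\le1/2$. In all cases, therefore,
$$(\tau-q)_+\le2qv+\phi^{-1}\mathbf 1\{v>1/2\}+(\tau-\phi^{-1})_+ .$$
By (3) and Chebyshev's inequality, the first two terms have expectations at most $8\kappa\phi$ and $64\kappa\phi$.

For the third term, use $h(t)\ge t\operatorname{tr}R_t^2$. For $t\ge1/\phi$ it gives
$$E\Psi(t)\le\phi+1/t\le1/4,\qquad \operatorname{Var}\Psi(t)\le2\kappa(\operatorname{tr}R_t^2+t^{-2}).$$
Since $\int_0^\infty\operatorname{tr}R_t^2\,dt=\operatorname{tr}R\le\phi$, we obtain
$$E(\tau-\phi^{-1})_+=\int_{1/\phi}^\infty P(\Psi(t)>1)\,dt\le4\kappa\int_{1/\phi}^\infty(\operatorname{tr}R_t^2+t^{-2})\,dt\le8\kappa\phi.\qquad\square$$

**Proposition 2.2.** *Let $J$ be a nonempty set of coordinates, let $G\succ0$ be a deterministic matrix indexed by $J$, and put $\phi=n^{-1}\operatorname{tr}G^{-1}$. Then:*

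*(a) $E\lambda^+(I-\tilde S_J-G)\le9\kappa\phi$;*

*(b) $E\lambda^+(\tilde S_J-I-G)\le81\kappa\phi$, provided $\phi\le1/8$.*

*Proof.* Subvectors inherit (Q), so we may suppose that $J$ contains all coordinates. For (b), start from the admissible matrix $A_0=nG$ and define $A_l=A_{l-1}-y_ly_l^\top+\tau_lI$ by Lemma 2.1(b). Let $q_l$ be the corresponding value of $q$.

The variables $q_l-1$ are martingale differences, so $M=n^{-1}\sum_l(q_l-1)$ has $EM^2\le\kappa/n$. From $A_n\succeq\phi^{-1}I$,
$$\lambda^+(\tilde S-I-G)\le\frac1n\sum_l(\tau_l-q_l)_++\Big(M-\frac1{n\phi}\Big)_+ .$$
The last term is at most $n\phi M^2/4$, whose expectation is at most $\kappa\phi/4$. This proves (b).

For (a), use $A_l=A_{l-1}+y_ly_l^\top-\tau_l'I$. The same argument applies with $(q_l-\tau'_l)_+$ and $-M$. $\square$

**Corollary 2.3.** *If $|J|\le2n$, then $E\|\tilde S_J-I\|\le20\sqrt{\kappa|J|/n}$.*

*Proof.* Take $G=gI$ with $g=12\sqrt{\kappa|J|/n}$. Then $\phi\le\sqrt2/12<1/8$, and the expectation is at most $g+90\kappa\phi$. $\square$

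## 3 Empirical excess risk of PCA

In this section and the next, $k<d$. Separate the first $k$ coordinates from the others:
$$S=\begin{pmatrix}S_1&W\\W^\top&S_2\end{pmatrix},\qquad \Sigma=\begin{pmatrix}\Sigma_1&0\\0&\Sigma_2\end{pmatrix}.$$
Then
$$\Delta=N+D,\qquad N=\operatorname{tr}(S_1-\Sigma_1),\qquad D=\sum_{i\le k}\ell_i-\operatorname{tr}S_1. \tag{4}$$
The variable $N$ is the average of $n$ independent copies of $\zeta$, so $EN=0$ and $EN^2=\sigma^2$. The variable $D$ is the amount by which the population principal subspace fails to minimize the empirical reconstruction error. Ky Fan's maximum principle gives $0\le D\le\operatorname{tr}S_2$.

We number both groups of coordinates outward from the cut. Index $s$ in the first group means coordinate $k+1-s$, and index $t$ in the second means coordinate $k+t$.

**Definition 3.1.** For $1\le s\le k$ and $1\le t\le d-k$, put
$$a_s=\lambda_{k+1-s},\qquad b_t=\lambda_{k+t},\qquad g_{st}=a_s-b_t,\qquad f_{st}=\min\Big\{\frac{b_t^2}{ng_{st}},\frac{b_t}{\sqrt{n(s+t-1)}}\Big\}.$$
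Put $f_{st}=0$ for all other positive integers $s,t$. Let $T=\sum_tb_t$, $\beta_0=mT/n$ and $\mu=\lambda_k$.

In each index, $g_{st}$ is nondecreasing and $f_{st}$ is nonincreasing. Moreover,
$$\beta=\beta_0+\sum_{s\le m}\sum_tf_{st}.$$

For a $k\times(d-k)$ matrix $X$, put
$$\mathcal E(X)=\sum_{s,t}g_{st}X_{st}^2=\langle XX^\top,\Sigma_1-\mu I\rangle+\langle X^\top X,\mu I-\Sigma_2\rangle. \tag{5}$$
Both $\Sigma_1-\mu I$ and $\mu I-\Sigma_2$ are positive semidefinite. This centering at $\mu$, and the use of interlacing below, have counterparts in [13, Lemma 2.6 and Proposition 2.5].

Define
$$D_1=\max_{\|X\|\le1}\Big\{2\langle X,W\rangle-\tfrac12\mathcal E(X)\Big\}\ge0 .$$
With $r=\min(k,d-k)$, define for $s\le r$ and for $t\le r$, respectively,
$$Z_s=\lambda^+\Big((S_2-\Sigma_2)_{\{t\ge s\}}-\tfrac14\operatorname{diag}(g_{st})_{t\ge s}\Big),$$
$$Z'_t=\lambda^+\Big((\Sigma_1-S_1)_{\{s\ge t\}}-\tfrac14\operatorname{diag}(g_{st})_{s\ge t}\Big).$$

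**Lemma 3.2.** $D\le D_1+\sum_{s\le r}(Z_s+Z_s')$.

*Proof.* Write the orthogonal projection onto $k$ leading eigenvectors of $S$ as
$$\begin{pmatrix}I-U&X\\X^\top&V\end{pmatrix}.$$
Then $0\preceq U,V\preceq I$, $\|X\|\le1$ and $\operatorname{tr}U=\operatorname{tr}V\le r$. Idempotence gives $XX^\top=U-U^2$ and $X^\top X=V-V^2$. By (5), $\mathcal E(X)\le\langle U,\Sigma_1\rangle-\langle V,\Sigma_2\rangle$. Hence
$$D=2\langle X,W\rangle-\langle U,S_1\rangle+\langle V,S_2\rangle
\le D_1+\langle V,S_2-\tfrac12\Sigma_2\rangle+\langle U,\tfrac12\Sigma_1-S_1\rangle .$$

Let $\alpha_s$ and $\alpha'_s$ be the $s$-th largest eigenvalues of $S_2-\frac12\Sigma_2$ and $\frac12\Sigma_1-S_1$. In any orthonormal basis, the diagonal entries of $U$ lie in $[0,1]$ and sum to $\operatorname{tr}U$, and the same holds for $V$. The last two inner products therefore sum to at most
$$\sum_{s\le r}\omega_s(\alpha_s+\alpha_s'),\qquad \omega_s=\min\{1,(\operatorname{tr}U-s+1)_+\}.$$

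For indices $u\ge s$ in the respective groups,
$$\tfrac12b_u+\tfrac14g_{su}\le\tfrac14(a_s+b_s),\qquad -\tfrac12a_u+\tfrac14g_{us}\le-\tfrac14(a_s+b_s).$$
Delete the first $s-1$ rows and columns and apply Cauchy interlacing. This gives $\alpha_s\le Z_s+(a_s+b_s)/4$ and $\alpha'_s\le Z'_s-(a_s+b_s)/4$. Adding these proves the lemma. $\square$

In the rest of this section, $C$ denotes absolute constants.

**Lemma 3.3.** *If $k\le n$, then $ED_1\le C\kappa\beta$.*

*Proof.* By (Q), $EW_{st}^2\le\kappa a_sb_t/(2n)$. Call a pair $(s,t)$ *near* if
$$g_{st}\le b_t\min\{1,\sqrt{(s+t-1)/n}\}.$$
A pair that is not near contributes at most $2W_{st}^2/g_{st}$ to $D_1$, and
$$E\frac{2W_{st}^2}{g_{st}}\le\kappa\Big(\frac{b_t}n+\frac{b_t^2}{ng_{st}}\Big)\le\kappa\Big(\frac{2b_t}n+f_{st}\Big).$$
These terms sum to at most $2\kappa\beta$.

For a near pair, $a_s\le2b_t$ and $f_{st}=b_t/\sqrt{n(s+t-1)}$, so $EW_{st}^2\le\kappa(s+t-1)f_{st}^2$. Put $F_s=\sum_tf_{st}$. For $t\ge s$, monotonicity gives $(s+t-1)f_{st}\le2tf_{st}\le2F_s$. Each row of $X$ has length at most one, so for fixed $s$,
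$$E\max_{\|X\|\le1}\sum_{t\ge s,\ \mathrm{near}}X_{st}W_{st}\le\Big(\sum_{t\ge s,\ \mathrm{near}}EW_{st}^2\Big)^{1/2}\le\sqrt{2\kappa}\,F_s .$$
Sum over $s$. The near pairs with $s>t$ are treated in the same way, column by column. $\square$

For $s\le r$ and for $t\le r$, let $\eta_s$ and $\eta_t'$ be the unique positive solutions of
$$\eta_s=\frac{32}n\sum_{t=s}^{d-k}\Big(b_t+\frac{b_t^2}{g_{st}+\eta_s}\Big),\qquad
\eta'_t=\frac{32}n\sum_{s=t}^{k}\Big(b_t+\frac{b_t^2}{g_{st}+\eta'_t}\Big). \tag{6}$$

**Lemma 3.4.** *If $k\le n$, then $\sum_{s\le r}(\eta_s+\eta_s')\le C\beta$.*

*Proof.* Fix $t\ge s$ and keep only the terms with indices $s,\dots,t$ in the first equation of (6). By monotonicity,
$$\eta_s\ge\frac{(t-s+1)b_t^2}{n(g_{st}+\eta_s)},\qquad\text{so}\qquad g_{st}+\eta_s\ge b_t\sqrt{\frac{t-s+1}n}.$$
Consequently,
$$\frac{b_t^2}{n(g_{st}+\eta_s)}\le\min\Big\{\frac{b_t^2}{ng_{st}},\frac{b_t}{\sqrt{n(t-s+1)}}\Big\}\le f_{st}\sqrt{\frac{2t}{t-s+1}} .$$
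As $s$ runs through $1,\dots,t$, the factor $f_{st}$ is nonincreasing. The square root is increasing and has average at most $2\sqrt2$. Chebyshev's sum inequality therefore bounds the sum of the products by $2\sqrt2\sum_sf_{st}$. It follows that $\sum_s\eta_s\le96\beta$.

The same reasoning gives, for $s\ge t$,
$$\frac{b_t^2}{n(g_{st}+\eta'_t)}\le f_{st}\sqrt{\frac{2s}{s-t+1}} .$$
Summing first over $t\le s$ yields $\sum_t\eta'_t\le96\beta$. $\square$

**Theorem 3.5** (upper bound of $D$). $ED\le C\kappa\beta$.

*Proof.* If $k>n$, then $ED\le T=\beta_0$. Suppose $k\le n$.

To bound $Z_s$, apply Proposition 2.2(b) to the indices $t\ge s$ of the second group, with
$$G=\operatorname{diag}\Big(\frac{g_{st}+\eta_s}{4b_t}\Big)_{t\ge s}.$$
Equation (6) says that $(a_s+\eta_s)\phi=\eta_s/8$. Thus $\phi\le1/8$ and $b_s\phi\le\eta_s/8$. Put $\xi=\lambda^+(\tilde S_J-I-G)$. Multiplying $\tilde S_J-I\preceq G+\xi I$ on both sides by $\Sigma_J^{1/2}$ gives $Z_s\le\eta_s/4+b_s\xi$. Hence $EZ_s\le11\kappa\eta_s$.

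Let $\Omega$ be the event $S_1\succeq\frac78\Sigma_1$. To bound $Z_t'$ on $\Omega$, apply Proposition 2.2(a) to the indices $s\ge t$ of the first group, with
$$G=\operatorname{diag}\Big(\frac{g_{st}+\eta'_t}{8a_s}\Big)_{s\ge t}.$$
By (6), $b_t\phi\le\eta_t'/4$. On $\Omega$, the variable $\xi'=\lambda^+(I-\tilde S_J-G)$ is at most $1/8$, so $\xi'a_s\le g_{st}/8+\xi'b_t$. Therefore $Z'_t\le\eta'_t/8+b_t\xi'$ on $\Omega$, and $E(Z_t'\mathbf 1_\Omega)\le3\kappa\eta'_t$.

Lemmas 3.2–3.4 now give $E(D\mathbf 1_\Omega)\le C\kappa\beta$.

Finally, apply Proposition 2.2(a) to the whole first group with $G=I/16$. Markov's inequality gives $P(\Omega^c)\le C\kappa k/n$. Since $D\le\operatorname{tr}S_2$ and $\operatorname{Var}(\operatorname{tr}S_2)\le\kappa T^2/n$,
$$E(D\mathbf 1_{\Omega^c})\le TP(\Omega^c)+T\sqrt{\kappa P(\Omega^c)/n}\le C\kappa\beta_0 .\qquad\square$$

## 4 Anti-concentration

In this section we also assume (N). The positive constants $c,C$ depend only on $\kappa$ and $\nu$. We begin with two standard facts.

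**Lemma 4.1.** *(a) If $\chi_l$ are finitely many independent, centered, integrable variables, then*
$$E\Big|\sum_l\chi_l\Big|\ge\frac13\Big(\sum_l(E|\chi_l|)^2\Big)^{1/2}.$$

*(b) Let $H,M\ge0$ satisfy $EH\ge u>0$, $EH^2\le Lu^2$ and $EM\le v$. Then*
$$P(H\ge u/2,\ M\le8Lv)\ge\frac1{8L}.$$

*Proof.* Symmetrization and Khintchine's inequality give $E|\sum\chi_l|\ge(2\sqrt2)^{-1}E(\sum\chi_l^2)^{1/2}$. Convexity of the Euclidean norm then gives (a). For (b), the Paley–Zygmund inequality gives $P(H\ge u/2)\ge1/(4L)$, and Markov's inequality gives $P(M>8Lv)\le1/(8L)$. $\square$

Put $\tilde W_{st}=W_{st}/\sqrt{a_sb_t}$. By (N) and Lemma 4.1(a), $E|\tilde W_{st}|\ge\nu/(3\sqrt n)$. By (Q), $E\tilde W_{st}^2\le\kappa/n$. Hence, for deterministic weights $\omega_{st}\ge0$,
$$E\Big(\sum\omega_{st}\tilde W_{st}^2\Big)^{1/2}\ge\frac\nu3\Big(\frac1n\sum\omega_{st}\Big)^{1/2},\qquad E\sum\omega_{st}\tilde W_{st}^2\le\frac\kappa n\sum\omega_{st}. \tag{7}$$

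**Lemma 4.2.** $P(D\ge c\beta_0)\ge c$.

*Proof.* Let $u_j=(y_1^{(j)},\dots,y_n^{(j)})^\top\in\mathbb R^n$, and let $\Pi$ be the orthogonal projection onto the span of $u_1,\dots,u_k$. The matrix $n^{-1}\sum_j\lambda_ju_ju_j^\top$ has the same nonzero eigenvalues as $S$. Ky Fan's principle, applied with $\Pi$, gives
$$D\ge\frac1n\sum_tb_t\|\Pi u_{k+t}\|^2 .$$
Let $Y$ have columns $u_j$, $j\in J=\{k-m+1,\dots,k\}$. Then $YY^\top\preceq n\|\tilde S_J\|\Pi$, and so
$$D\,\|\tilde S_J\|\ge H^2,\qquad H=\Big(\sum_{s\le m}\sum_tb_t\tilde W_{st}^2\Big)^{1/2}.$$
By (7), $EH\ge c\sqrt{\beta_0}$ and $EH^2\le C\beta_0$. By Corollary 2.3, $E\|\tilde S_J\|\le C$. Apply Lemma 4.1(b). $\square$

**Theorem 4.3** (lower bound of $D$). $P(D\ge c\beta)\ge c$.

*Proof.* By Lemma 4.2, we may assume $\beta>4\beta_0$. This forces $k<n$, because for $k\ge n$ we have $\sum_{s\le n}f_{st}\le2b_t$ and hence $\beta\le3\beta_0$.

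*Step 1: dyadic blocks.* Let $s_0$ be the number of indices $s$ with $a_s\le2\mu$. Let $t_0$ be the number of indices $t\le\min(n,d-k)$ with $b_t\ge\mu/2$. If $s>s_0$ or $t>t_0$, then $g_{st}\ge b_t$ or $t>n$, so $f_{st}\le b_t/n$. Thus
$$\sum_{s\le s_0,\ t\le t_0}f_{st}\ge\beta-2\beta_0\ge\beta/2 .$$

Let $p\le s_0$ and $q\le t_0$ range over $1,2,4,\dots$, and let $J_p$ be the set of integers in $(p/2,p]$. We have $f_{st}\le f_{pq}$ on $[p,2p)\times[q,2q)$, and $f_{st}\ge f_{pq}$ on $J_p\times J_q$. Therefore
$$\beta/2\le\sum_{p,q}pq\,f_{pq}\le4\beta .$$
Put
$$w_{pq}=\mu\min(p,q)\sqrt{\frac{\max(p,q)}n},\qquad \bar\theta_{pq}=\frac{pq\,f_{pq}}{w_{pq}}.$$
The two terms in the definition of $f_{pq}$ give
$$\bar\theta_{pq}\le1,\qquad g_{pq}\bar\theta_{pq}\min(p,q)\le w_{pq}. \tag{8}$$

*Step 2: discarding blocks.* Let $\rho_p=\sum_q\bar\theta_{pq}w_{pq}$ and $\rho'_q=\sum_p\bar\theta_{pq}w_{pq}$. Set $\theta_{pq}=\bar\theta_{pq}$ if $w_{pq}\ge\max(\rho_p,\rho_q')/16$, and $\theta_{pq}=0$ otherwise. Then
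$$\sum_q\theta_{pq}\le16,\qquad\sum_p\theta_{pq}\le16. \tag{9}$$

Doubling either index multiplies $w_{pq}$ by at least $\sqrt2$. For fixed $p$, the weights $w_{pq}$ below $\rho_p/16$ therefore sum to at most $\rho_p/4$. The corresponding statement holds for fixed $q$. Since $\bar\theta_{pq}\le1$, at most half of $\sum\bar\theta_{pq}w_{pq}$ has been discarded, and
$$\beta/4\le\sum_{p,q}\theta_{pq}w_{pq}\le4\beta. \tag{10}$$

*Step 3: the direction of rotation.* Write $A[p,q]$ for the block of a matrix $A$ on $J_p\times J_q$. Let $O_{pq}$ be the partial isometry in the polar decomposition of $W[p,q]$. Define a $k\times(d-k)$ matrix $X$ by
$$X[p,q]=\tfrac1{16}\theta_{pq}O_{pq},$$
with zeros outside these blocks. The norm of a block matrix is at most the norm of its matrix of block norms. Hence (9) and Schur's test give $\|X\|\le1$. By (8) and (10),
$$\mathcal E(X)\le\sum_{p,q}g_{pq}\theta_{pq}^2\min(p,q)\le4\beta. \tag{11}$$

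Our dyadic sets have at most $n$ elements each, and the population eigenvalues on them lie in $[\mu/2,2\mu]$. Apply Corollary 2.3 to the union of two such sets. For $A=W$, $S_1-\Sigma_1$ or $S_2-\Sigma_2$, and dyadic $u,v$ in the ranges of the corresponding groups, this gives
$$E\|A[u,v]\|\le C\mu\sqrt{\max(u,v)/n}. \tag{12}$$

The inequality $\|A\|_F^2\le\|A\|_*\|A\|$ and Cauchy–Schwarz, together with (7) and (12), yield
$$E\|W[p,q]\|_*\ge\frac{(E\|W[p,q]\|_F)^2}{E\|W[p,q]\|}\ge cw_{pq}.$$
Also by (7),
$$E\|W[p,q]\|_*^2\le\min(p,q)\,E\|W[p,q]\|_F^2\le Cw_{pq}^2 .$$
Put $H=\langle X,W\rangle=\frac1{16}\sum\theta_{pq}\|W[p,q]\|_*$. By (10) and Minkowski's inequality,
$$H\ge0,\qquad EH\ge c\beta,\qquad EH^2\le C\beta^2. \tag{13}$$

Next, with $A=S_2-\Sigma_2$,
$$\langle X^\top X,A\rangle=\sum_{p,q,q'}\operatorname{tr}\big(X[p,q]\,A[q,q']\,X[p,q']^\top\big).$$
The summand is symmetric in $q,q'$, and the product has rank at most $\min(p,q)$. For $q'\le q$, (12) bounds the expected absolute value of the summand by $C\theta_{pq}\theta_{pq'}w_{pq}$. Sum over $q'$ using (9), and then use (10). The same argument applies to the first group, with rows and columns exchanged. We obtain
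$$E|\langle X^\top X,S_2-\Sigma_2\rangle|+E|\langle XX^\top,S_1-\Sigma_1\rangle|\le C\beta. \tag{14}$$

*Step 4: the rotation.* For $0<\varepsilon\le1$, the $d\times k$ matrix
$$\Gamma=\begin{pmatrix}(I-\varepsilon^2XX^\top)^{1/2}\\ \varepsilon X^\top\end{pmatrix}$$
has orthonormal columns. Write $(I-\varepsilon^2XX^\top)^{1/2}X=X-\varepsilon^2X'$. The matrix $X'$ arises from $X$ by replacing each singular value $u$ by $u(1-\sqrt{1-\varepsilon^2u^2})/\varepsilon^2\in[0,u]$. Thus $\|X'\|\le1$ and, by (5), $\mathcal E(X')\le\mathcal E(X)$. It follows that $2\langle X',W\rangle\le D_1+\frac12\mathcal E(X)$.

By Ky Fan's principle,
$$\begin{aligned}D&\ge\operatorname{tr}\Gamma^\top S\Gamma-\operatorname{tr}S_1\\
&=2\varepsilon H-2\varepsilon^3\langle X',W\rangle-\varepsilon^2\big(\langle XX^\top,S_1\rangle-\langle X^\top X,S_2\rangle\big)\\
&\ge2\varepsilon H-\varepsilon^2M,\end{aligned}$$
where
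$$M=D_1+\tfrac32\mathcal E(X)+|\langle XX^\top,S_1-\Sigma_1\rangle|+|\langle X^\top X,S_2-\Sigma_2\rangle| .$$
Lemma 3.3, (11) and (14) give $EM\le C\beta$. By (13) and Lemma 4.1(b), there are constants $c_1,C_1$ such that $H\ge c_1\beta$ and $M\le C_1\beta$ hold together with probability at least $c$. Take $\varepsilon=\min(1,c_1/C_1)$. On that event, $D\ge\varepsilon c_1\beta$. $\square$

## 5 Consistency of sums of eigenvalues

*Proof of Theorem 1.1.* If $k=d$, then (4) holds with $D=0$ and $\beta=0$, so the conclusions of Theorems 3.5 and 4.3 remain true. Part (i) follows from (4) and Theorem 3.5. Since $E\Delta=ED$, Theorem 4.3 gives the first claim of (ii).

For the second claim, we may assume $\sigma+\beta>0$, as otherwise $\Delta=0$. Put $D'=\min(D,\beta)$ and $H=(N+D')_+\le\Delta_+$. Theorem 4.3 gives $ED'\ge c\beta$. Lemma 4.1(a) and (N) give $EN_+=\frac12E|N|\ge\nu\sigma/6$. Hence
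$$EH\ge\max(EN_+,ED')\ge c(\sigma+\beta),\qquad EH^2\le(\sigma+\beta)^2 .$$
The Paley–Zygmund inequality proves (ii). Part (iii) follows from (i) and (ii). $\square$

We now verify the hypotheses for two classes of populations.

**Lemma 5.1.** *Let $x=Bz$, where $B$ is invertible and the components $z_i$ are independent, with mean zero, variance one and $Ez_i^4\le K$. Then (Q) holds with $\kappa=\max(2,K)$.*

*If also $E|z_i^2-1|\ge\delta>0$ for all $i$, then (N) holds and $\sigma\asymp(n^{-1}\sum_{i\le k}\lambda_i^2)^{1/2}$, with constants depending only on $K$ and $\delta$.*

*Proof.* The vector $y$ is an orthogonal image of $z$. For symmetric $A$, put $F=z^\top Az-\operatorname{tr}A$, and let $A^\circ$ be the off-diagonal part of $A$. Then
$$EF^2=2\|A^\circ\|_F^2+\sum_iA_{ii}^2\operatorname{Var}z_i^2,$$
which proves (Q). For the other claims it suffices to show $E|F|\ge c(K,\delta)\|A\|_F$.

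By averaging over subsets, choose $J$ with $\sum_{i\in J,j\notin J}A_{ij}^2\ge\frac14\|A^\circ\|_F^2$. The variable
$$F_J=F-E[F\mid z_i,\,i\in J]-E[F\mid z_j,\,j\notin J]=2\sum_{i\in J,\,j\notin J}A_{ij}z_iz_j$$
satisfies $E|F_J|\le3E|F|$.

Hölder's inequality gives $E|z_i|\ge K^{-1/2}$. Apply Lemma 4.1(a) conditionally on $(z_j)_{j\notin J}$, then convexity of the norm, then Lemma 4.1(a) again. The result is
$$E|F_J|\ge\frac2{9K}\Big(\sum_{i\in J,\,j\notin J}A_{ij}^2\Big)^{1/2}.$$
Hence $\|A^\circ\|_F\le27K\,E|F|$. For the diagonal, Lemma 4.1(a) gives
$$\frac\delta3\Big(\sum_iA_{ii}^2\Big)^{1/2}\le E\Big|\sum_iA_{ii}(z_i^2-1)\Big|\le E|F|+\sqrt2\|A^\circ\|_F .\qquad\square$$

*Proof of Corollary 1.2.* Let $z$ be a variable with density proportional to $\exp(-|t|^r)$, rescaled to variance one. Both $Ez^4$ and $E|z^2-1|$ are positive continuous functions of $r\in[1,2]$. Lemma 5.1 therefore applies with absolute $K$ and $\delta$, and Theorem 1.1 gives the result. $\square$

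**Lemma 5.2.** *Every centered log-concave population satisfies (Q) with $\kappa=8$, and (N) with an absolute $\nu$.*

*Proof.* Letwin [11, Theorem 1.2] proves that $\operatorname{Var}(y^\top Ay)\le8\|A\|_F^2$ for isotropic log-concave $y$ and symmetric $A$. This preprint is used nowhere else in the paper.

A log-concave density on the line with variance one is bounded by one [12, Lemma 5.5]. Hence $P(|y^{(i)}|\le1/8)\le1/4$, and a union bound gives $E|y^{(i)}y^{(j)}|\ge1/128$. Finally, the $L^1$ and $L^2$ norms of a polynomial of degree two in a log-concave vector are equivalent up to an absolute constant [6]. Apply this to $\zeta$. $\square$

A simple estimate of $\beta$ is useful for applications. Splitting the sum at $t=T/b_1$ gives $\sum_tb_t/\sqrt t\le3\sqrt{b_1T}$. Thus, for $k<d$,
$$\beta_0\le\beta\le\beta_0+3\sqrt{m\lambda_{k+1}\beta_0}. \tag{15}$$
In particular, (Q) alone implies $E|\Delta|\le C\kappa k\lambda_1(\sqrt{d/n}+d/n)$. This recovers the theorem of [1] and proves the weakening of (1) stated in the introduction.

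For relative error, the criterion does not involve the eigenvalue gaps.

**Corollary 5.3.** *In the setting of Theorem 1.1(iii), $\sum_{i\le k}\ell_i\big/\sum_{i\le k}\lambda_i\to1$ in probability if and only if*
$$\frac{\min(k,n)}n\cdot\frac{\sum_{j>k}\lambda_j}{\sum_{i\le k}\lambda_i}\to0 .$$

*Proof.* Rescale so that $\sum_{i\le k}\lambda_i=1$. Then $\sigma\le\sqrt{\kappa/n}$, and (15) gives $\beta_0\le\beta\le\beta_0+3\sqrt{\beta_0}$. Apply Theorem 1.1(iii). $\square$

**Example 5.4.** Consider a Latała population.

(a) Let $\lambda_1=\dots=\lambda_k=1+\gamma$ with $\gamma\ge0$, let the other eigenvalues equal one, and let $k\le\min(n,d/2)$. Since $t\le s+t-1\le d$,
$$E\Delta\asymp\frac{kd}n\Big(1+\min\Big\{\frac1\gamma,\sqrt{\frac nd}\Big\}\Big).$$

(b) Let $\lambda_j=2-j/d$ and $k=d/2$. Then $f_{st}\le4d/(n(s+t-1))$, so $\beta\le Cd^2/n$. Also $\beta\ge\beta_0\ge d\min(d,n)/(4n)$ and $\sigma\asymp\sqrt{d/n}$. Consistency therefore holds if and only if $d^2/n\to0$.

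(c) Let $\lambda_j=j^{-\alpha}$ with $\alpha>1$, and let $k\le\min(n,d/2)$. Then $T\asymp k^{1-\alpha}$. Since $\lambda_i/\lambda_j-1\ge(j-i)/k$ for $i\le k<j$, we have $f_{st}\le kb_t/(n(s+t-1))$. Hence $\sum f_{st}\le k(2k\lambda_k+T)/n$. With constants depending on $\alpha$,
$$E\Delta\asymp k^{2-\alpha}/n .$$

## 6 Concluding remark

Condition (Q) is necessary for an upper bound of the form obtained here. Let $y$ be isotropic with finite fourth moments. Suppose that
$$E|\Delta|\le C\Big[\Big(\frac1n\sum_{i\le k}\lambda_i^2\Big)^{1/2}+\beta\Big]$$
holds for all $n,k$ and all populations $\Sigma^{1/2}y$ with $\Sigma\succ0$. Taking $k=d$ and letting $n\to\infty$, the central limit theorem gives $\operatorname{Var}(y^\top\Sigma y)\le\frac\pi2C^2\|\Sigma\|_F^2$. Continuity, and the splitting of a symmetric matrix into positive and negative parts, then yield (Q).

Some nondegeneracy is also needed for the lower bound. Let $y$ be uniform on $\{\pm\sqrt2e_1,\pm\sqrt2e_2\}$, with $\Sigma=\operatorname{diag}(2,1)$ and $k=1$. Then $S$ is diagonal and the bias is exponentially small in $n$, although $\beta\ge1/n$.

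Theorem 1.1 determines the order of the bias but not its leading constant. We leave open the problem of finding that constant uniformly over spectra.
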